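\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,hyperref,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmi}{p_{\mathrm{micro}}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Spectral Gap for the Within-Orbit Adaptive Leapfrog No-U-Turn Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The No-U-Turn Sampler (NUTS) loses geometric ergodicity on light-tailed targets, where no fixed leapfrog step size is stable. Bou-Rabee, Carpenter, Kleppe and Liu introduced WALNUTS, which refines the step size within each orbit, and proved that it is reversible. We strengthen reversibility to a spectral gap for two classes of analytic potentials growing like $|\theta|^\beta$ with $\beta>2$. The gap holds for every energy threshold and every scale of the jittered macro step, uniformly in the maximum number of doublings. For the samplers used in the original experiments, the result covers radial potentials with perturbations of bounded Hessian. After an arbitrarily small change in the law of the number of micro steps, it covers almost every polynomial potential with positive leading form, as well as lattice $\phi^4$ models. The modified sampler also converges from every initial point for every analytic potential that is bounded below. Finally, we show that jitter is necessary: without it, WALNUTS has no spectral gap for the potential $|\theta|^4$.
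\end{abstract}

\section{Introduction \& Motivation}

\paragraph{Light Tails and Fixed Step Sizes}
Hamiltonian Monte Carlo (HMC) and NUTS \cite{HG,Be} sample a density $\mu\propto e^{-U}$ on $\R^d$ by following leapfrog trajectories. If $U$ grows faster than quadratically, then any fixed step size is unstable far enough out, and the chain stalls there. The resulting failure of geometric ergodicity is known for the Metropolis-adjusted Langevin algorithm \cite{RT96} and for HMC \cite{LBBG}. Gruffaz et al.\ \cite{GKGDT} proved it for NUTS when $U=c|\theta|^\beta$ outside a compact set and $\beta>2$.

\paragraph{WALNUTS}
The sampler of Bou-Rabee, Carpenter, Kleppe and Liu \cite{BCKL} divides an orbit into macro steps. Within each one it halves the leapfrog step until the energy error is at most $\delta$. Their main result, \cite[Theorem 3]{BCKL}, is that the transition kernel is reversible with respect to $\mu$. This leaves open whether the chain converges, and whether it does so geometrically on any target where NUTS does not.

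\paragraph{Why Energy Control Is Not Enough}
There are two obstacles. First, the weight of a state depends on the step size that would be selected in the reverse direction. If a much coarser step happens to pass the energy test in reverse, the weight is small or zero. Second, at high energy one macro step spans an unbounded number of oscillations. It can end at a turning point, so that no potential energy is lost. When the dynamics is chaotic, the numerical trajectory also need not stay near the exact one.

\paragraph{Main Contributions}
Potentials are real-analytic and bounded below. Except in the last item, the macro step is jittered, for instance by $\pm20\%$ as in the experiments of \cite{BCKL}.

\begin{itemize}
\item \textbf{A spectral gap on light-tailed targets} (Theorem~\ref{thm:gap}). The variants WALNUTS--D and WALNUTS--R2P of \cite{BCKL} have a spectral gap for radial tails of any order $\beta>2$, with perturbations of bounded Hessian. If the number of micro steps is occasionally drawn from a dispersed law, no symmetry is needed. The result then holds for every polynomial potential of degree at least four whose leading form is positive and avoids a proper algebraic set. Neither convexity nor a small macro step is assumed.

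\item \textbf{Convergence from every initial point} (Theorem~\ref{thm:criterion} and Corollary~\ref{cor:ergodic}). With a dispersed law, WALNUTS converges in total variation with no growth condition on $U$. This includes Neal's funnel.

\item \textbf{A reduction to one macro step} (Lemma~\ref{lem:compare}). The Dirichlet form of WALNUTS is at least one quarter of that of a single Metropolized macro step, whatever the stopping rule and the number of doublings.

\item \textbf{Necessity of jitter} (Theorem~\ref{thm:nogap}). With a deterministic macro step, WALNUTS is not geometrically ergodic for $U=|\theta|^\beta$, $\beta=4,6,\dots$, for any macro step size, threshold and maximum number of doublings.
\end{itemize}

\paragraph{Related Work}
The closest work on WALNUTS is by Tran, Kleppe and Bou-Rabee \cite{TKB}. They extend reversibility to other error measures and samplers, allow random macro steps, and study reversibility failures. We know of no earlier convergence theorem for WALNUTS.

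For NUTS, Durmus et al.\ \cite{DGKSV} and Gruffaz et al.\ \cite{GKGDT} prove ergodicity and geometric ergodicity under conditions that include a Lipschitz gradient. Our use of analyticity to exclude degenerate leapfrog maps follows \cite{DGKSV}. Quantitative mixing bounds for NUTS appear in \cite{BO,GKGDT,Ba}. For light tails, geometric ergodicity is known for an idealized one-dimensional HMC with exact flow \cite{LBBG}. It is also known for a Metropolized implicit midpoint Langevin method on convex potentials with radial leading term \cite{DHKRSZ}.

Randomizing the integration time to avoid resonance is an old idea \cite{Ma,BS}. Grazzi, Livingstone and Riou-Durand \cite{GLR} show that a randomized step size inherits a spectral gap from the fixed step kernels. In our setting there may be no gap to inherit, by Theorem~\ref{thm:nogap}. We also use two standard tools: the modified energy of the leapfrog integrator \cite{HLW}, and the combination of a local Poincar\'e inequality with a tail estimate, as in \cite{BBCG}.

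\paragraph{Organization of Paper}
Section~\ref{sec:prelim} defines the sampler. Section~\ref{sec:ergodic} reduces convergence to two conditions on a single macro step. Section~\ref{sec:high} analyzes micro step selection at high energy, and Section~\ref{sec:gap} proves the spectral gap and its failure without jitter. Section~\ref{sec:outlook} lists what remains open. Appendix~\ref{app:forms} shows that our condition on leading forms is generic.

\section{Preliminaries}\label{sec:prelim}

Throughout, $U:\R^d\to\R$ is real-analytic and bounded below, and $\mu\propto e^{-U}$ is a probability density. Write $z=(\theta,\rho)$, $H(z)=U(\theta)+|\rho|^2/2$ and $\F(\theta,\rho)=(\theta,-\rho)$. Let $\hat\mu=\mu\otimes\mathcal N(0,I)$. We take the identity mass matrix. For a general mass matrix $M$, the results apply with the hypotheses placed on $U(M^{-1/2}\,\cdot)$.

\subsection{Leapfrog Integrator and Modified Energy}

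For a potential $V$, the leapfrog step $(q_1,p_1)=\Phi^V_\eps(q_0,p_0)$ is
\[
v=p_0-\tfrac\eps2\nabla V(q_0),\qquad q_1=q_0+\eps v,\qquad p_1=v-\tfrac\eps2\nabla V(q_1).
\]
It preserves volume and has inverse $\F\Phi^V_\eps\F$. We write $\Phi_\eps=\Phi_\eps^U$ and set
\[
H_V=V(q)+\tfrac12|p|^2,\qquad K_V=\tfrac1{12}\,p\cdot D^2V(q)p-\tfrac1{24}|\nabla V(q)|^2 .
\]
The following expansion is classical \cite{HLW}. We need its remainder in integral form. The symbol $\Delta$ denotes the increment over one step.

\begin{lemma}\label{lem:modified}
Let $V\in C^4$ and $\eps\le1$. Suppose that $|p_0|\le B$, and that $|\nabla V|,|D^2V|\le B$ on the segment $[q_0,q_1]$. Then
\[
|\Delta(H_V+\eps^2K_V)|\le C_B\,\eps^3\int_0^\eps\bigl(1+|D^3V|+|D^4V|\bigr)(q_0+tv)\,dt .
\]
\end{lemma}

\begin{proof}
Put $\psi(t)=V(q_0+tv)$ and $\chi(t)=|\nabla V(q_0+tv)|^2$. A direct computation, followed by the Euler--Maclaurin formula, gives
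\begin{align*}
\Delta H_V&=\Delta\psi-\tfrac\eps2(\psi'(0)+\psi'(\eps))+\tfrac{\eps^2}8\Delta\chi\\
&=-\tfrac{\eps^2}{12}\Delta\psi''+\tfrac{\eps^2}8\Delta\chi+O\Bigl(\eps^3\int_0^\eps|\psi''''|\Bigr).
\end{align*}
Expressing $p_0$ and $p_1$ through $v$ gives
\[
\Delta\psi''=\Delta(p\cdot D^2Vp)+\tfrac\eps2(\chi'(0)+\chi'(\eps))+O(\eps^2).
\]
By the trapezoidal rule, the middle term is $\Delta\chi+O(\eps\int_0^\eps|\chi''|)$. Substituting proves the claim.
\end{proof}

\subsection{WALNUTS with a Jittered Macro Step}

Fix $\delta>0$. An integer $\ell\ge1$ \emph{passes} from $(z,h)$ if the values $H(\Phi_{h/\ell}^jz)$, $0\le j\le\ell$, have oscillation (maximum minus minimum) at most $\delta$. Otherwise it \emph{fails}. Let $k(z,h)$ be the least of $1,2,4,\dots$ that passes. This is the function $\mathrm{micro}$ of \cite{BCKL}. Since $U$ is bounded below, the exact flow exists for all time, and leapfrog converges to it locally uniformly. Hence $k$ is bounded on bounded sets.

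A forward macro step from $z$ draws $h\sim\lambda$ and $\ell\sim\pmi(\cdot\mid k(z,h))$. It produces the state $z'=(\theta',\rho')=\Phi_{h/\ell}^\ell z$, with weight
\begin{equation}\label{eq:weights}
w(z')=w(z)\,e^{H(z)-H(z')}\,\frac{\pmi(\ell\mid k(\F z',h))}{\pmi(\ell\mid k(z,h))}.
\end{equation}
A backward macro step is the same operation conjugated by $\F$.

A transition from $\theta$ draws $\rho\sim\mathcal N(0,I)$. The \emph{root} $(\theta,\rho)$ has weight one, and is both the initial orbit and the initially selected state. The following steps are then repeated at most $m_{\max}$ times, where $1\le m_{\max}<\infty$.
\begin{enumerate}
\item Choose a direction by a fair coin. Use macro steps in that direction to build an extension as long as the current orbit.
\item If any dyadic block of the extension makes a U-turn, discard the extension and stop.
\item With probability $\min(1,w(\text{extension})/w(\text{current orbit}))$, replace the selected state by one drawn from the extension proportionally to $w$.
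\item Join the extension to the orbit, and stop if the result makes a U-turn.
\end{enumerate}
The output is the position of the selected state, and $P$ denotes the resulting kernel. All we use about the U-turn rule is that it is a measurable condition on a block of states which no single state satisfies.

Except in Section~\ref{sec:resonance}, the macro step is \emph{jittered}: $\lambda$ has a density that is bounded below by a positive constant on some interval $J=[h_1,h_2]$, with $0<h_1<h_2$. The value of $h$ may be drawn afresh at each macro step or once per transition.

\begin{definition}
The law $\pmi$ is \emph{anchored} if $\inf_k\pmi(k\mid k)>0$. It is \emph{dispersed} if, for every $\Lambda\ge1$,
\[
\inf\{k\,\pmi(\ell\mid k):\ k\le\ell\le\Lambda k\}>0 .
\]
\end{definition}

The laws D and R2P of \cite{BCKL} are anchored, with $\pmi(k\mid k)=1$ and $2/3$ respectively. For a law with both properties, fix any $\eta\in(0,1)$. Use D or R2P with probability $1-\eta$, and otherwise take $\ell=\lfloor kY\rfloor$, where $\Pr(Y>y)=y^{-2}$ for $y\ge1$. This adds at most $\eta k$ to the mean of $\ell$.

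\subsection{Reversibility and Spectral Gap}

Consider an orbit $\calO=(z_1,\dots,z_n)$ together with the labels $(h_j,\ell_j)$ of its macro steps. Define
\begin{equation}\label{eq:u}
u_i=\hat\mu(z_i)\prod_{j<i}\pmi(\ell_j\mid k(\F z_{j+1},h_j))\prod_{i\le j<n}\pmi(\ell_j\mid k(z_j,h_j)).
\end{equation}
Let $d\calO$ be the product of Lebesgue measure in $z_i$, the law of the $h_j$, and counting measure in the $\ell_j$. By volume preservation it does not depend on $i$. By \eqref{eq:weights}, the weights computed from any root $z_i$ with $u_i>0$ are proportional to $(u_1,\dots,u_n)$.

The next lemma is \cite[Theorem 3]{BCKL}. We include a short proof that allows for jitter.

\begin{lemma}\label{lem:reversible}
The kernel $P$ is reversible with respect to $\mu$.
\end{lemma}

\begin{proof}
In stationarity, the density of ending with an orbit $\calO$ of length $2^m$ and root $z_i$ is $2^{-m}u_i\,s(\calO)$. Here $s(\calO)=0$ if a proper dyadic block of $\calO$ makes a U-turn. Otherwise $s(\calO)$ is the probability that $\calO$ is not enlarged further, which does not depend on the root.

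For $i\ne j$, let $B\ni i$ and $B'\ni j$ be the two halves of the smallest dyadic block containing both indices. Then $u_i$ times the probability of selecting $j$ from $i$ equals $u_iu_j/\max(u(B),u(B'))$ times the probability of no replacement at the later doublings. Both factors are symmetric in $i$ and $j$.
\end{proof}

Let $(X_0,X_1)$ be one stationary transition, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Set
\[
\calE(f)=\tfrac12\E\,(f(X_0)-f(X_1))^2,\qquad
\Gap(P)=1-\sup\{\|Pf\|:\ \mu(f)=0,\ \|f\|=1\}.
\]
The chain is \emph{geometrically ergodic} if there is $r<1$ such that $\|P^n(\theta,\cdot)-\mu\|_{\mathrm{TV}}\le C(\theta)r^n$, with $C(\theta)<\infty$ for $\mu$-almost every $\theta$. For a reversible chain, geometric ergodicity implies $\Gap(P)>0$, and the converse holds if the chain is $\mu$-irreducible and aperiodic \cite{RR,RT01}.

\section{Ergodicity of WALNUTS}\label{sec:ergodic}

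\subsection{Comparison with a Single Macro Step}

The first doubling always produces a labelled pair $(z,z')$. In stationarity its law is $\frac12(u_1+u_2)\,d\calO$. Given the pair, the root is its $i$th state with probability $\pi_i=u_i/(u_1+u_2)$. Define the finite measure
\[
d\sigma=\min(u_1,u_2)\,d\calO=a(z,h,\ell)\,\hat\mu(dz)\,\lambda(dh),
\]
with counting measure in $\ell$, where
\[
a(z,h,\ell)=\min\bigl\{\pmi(\ell\mid k(z,h)),\ e^{H(z)-H(z')}\pmi(\ell\mid k(\F z',h))\bigr\}.
\]
The marginals of $\sigma$ in $z$ and in $z'$ are both at most $\hat\mu$. Let
\[
\calD(f)=\int(f(\theta)-f(\theta'))^2\,d\sigma .
\]
If $m_{\max}=1$, then $\calE=\calD/2$. Later doublings can overwrite the first selection, but this costs only a constant factor.

\begin{lemma}\label{lem:compare}
For $f\in L^2(\mu)$ we have $\calE(f)\ge\calD(f)/8$. For $g:\R^d\to\{-1,1\}$,
\begin{equation}\label{eq:same}
\Pr\bigl(g(X_0)=g(X_1)\bigr)\ge\tfrac12\int\mathbf 1\{g(\theta)\ne g(\theta')\}\,|\pi_1-\pi_2|\,d\sigma .
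\end{equation}
\end{lemma}

\begin{proof}
Condition on the first pair, and let $\pi_*=\min(\pi_1,\pi_2)$. Let $S$ be the event that a replacement occurs at some later doubling. By \eqref{eq:u}, the later doublings proceed in the same way from either root. Hence $S$, and the value of $X_1$ on $S$, are independent of the root and of the first selection.

Write $\Delta f=f(\theta)-f(\theta')$. Given $S$, the mean of $(f(X_0)-f(X_1))^2$ is at least the variance of $f(X_0)$, which is $\pi_1\pi_2(\Delta f)^2\ge\pi_*(\Delta f)^2/2$. Given $S^c$, the chain moves to the other state with probability $2\pi_*$, so the mean is $2\pi_*(\Delta f)^2$. The law of the pair multiplied by $\pi_*$ is $\sigma/2$. This proves the first claim.

Now suppose $g(\theta)\ne g(\theta')$. Given $S$, we have $g(X_0)=g(X_1)$ with probability at least $\pi_*$. Given $S^c$, the probability is $1-2\pi_*=|\pi_1-\pi_2|$. Both are at least $\pi_*|\pi_1-\pi_2|$, which gives \eqref{eq:same}.
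\end{proof}

Analyticity of $U$ is used only in the following lemma.

\begin{lemma}\label{lem:analytic}
(a) Fix $\theta$, a direction, and the micro step counts of one or more consecutive macro steps. For almost every choice of $\rho$ and of the macro step sizes, the final position has nonsingular derivative in $\rho$.

(b) We have $\pi_1\ne\pi_2$ $\sigma$-almost everywhere.
\end{lemma}

\begin{proof}
(a) The determinant is analytic in $\rho$ and the step sizes. It is not identically zero, because the derivative is $\pm tI+o(t)$ as the total time $t$ tends to zero.

(b) Fix $\ell$. If $\pi_1=\pi_2$, then the analytic function $(z,h)\mapsto H(z')-H(z)$ takes one of countably many values, namely the logarithms of ratios of values of $\pmi$. It suffices to show that this function is not constant. By Lemma~\ref{lem:modified}, with $\eps=h/\ell\to0$ it equals
\[
-\ell\eps^3\bigl(\tfrac1{12}D^3U[\rho,\rho,\rho]-\tfrac14\rho\cdot D^2U\,\nabla U\bigr)+O(\eps^4).
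\]
If the bracket vanished identically, then $U$ would be quadratic with $D^2U\,\nabla U\equiv0$. It would therefore be affine, contradicting the integrability of $e^{-U}$.
\end{proof}

\subsection{Local and Tail Conditions}

We use two conditions on a single macro step.
\begin{description}
\item[(L)] For every $\theta$ there are $\rho$, $\ell$ and $h\in(h_1,h_2)$ such that $a(\cdot,\cdot,\ell)$ is bounded below by a positive constant near $((\theta,\rho),h)$.
\item[(T)] $\displaystyle\liminf_{|\theta|\to\infty}\ \inf_{|\rho|\le1}\bar a(\theta,\rho)>0$, where $\displaystyle\bar a(z)=\int\sum_\ell a(z,h,\ell)\,\mathbf 1\{|\rho'|\ge|\theta|\}\,\lambda(dh)$.
\end{description}
Condition (T) asks that a macro step from the tails often be accepted and end with a large momentum.

\begin{lemma}\label{lem:poincare}
Under (L), for every $r$ there is $C_r$ such that
\[
\inf_{c\in\R}\int_{|\theta|\le r}(f-c)^2\,d\mu\le C_r\,\calD(f)\qquad\text{for all }f\in L^2(\mu).
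\]
Under (L) and (T), there is $C$ such that $\Var_\mu(f)\le C\,\calD(f)$ for all $f\in L^2(\mu)$.
\end{lemma}

\begin{proof}
Fix $\theta$. By Lemma~\ref{lem:analytic}(a), we can move $(\rho,h)$ in (L) slightly so that $(\theta,\rho,h)\mapsto(\theta,\theta',h)$ is a local diffeomorphism. The $(\theta,\theta')$-marginal of $\sigma$ then dominates a positive multiple of Lebesgue measure on a product of open balls $B\times B'$ with $\theta\in B$. Comparing two points of $B$ through a point of $B'$ gives $\int_B(f-f_B)^2\le C\calD(f)$, where $f_B$ is the average over $B$. Averages over two overlapping such balls differ by $O(\calD(f)^{1/2})$. The first claim follows because $\{|\theta|\le r\}$ is compact and connected.

By (T), there is $c_0>0$ such that, for all large $r$ and all $g\in L^2(\mu)$,
\[
c_0\int_{|\theta|>r}g^2\,d\mu\le\int g(\theta)^2\,\mathbf 1\{|\rho'|\ge r\}\,d\sigma\le2\calD(g)+2\Pr(|\rho|\ge r)\,\|g\|^2 .
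\]
The last step uses $g(\theta)^2\le2(g(\theta)-g(\theta'))^2+2g(\theta')^2$ and the bound $\hat\mu$ on the $z'$-marginal. Fix $r$ with $4\Pr(|\rho|\ge r)\le c_0$, and take $g=f-c$ with the minimizing $c$ from the first claim. Then $\|g\|^2\le(C_r+2/c_0)\calD(f)+\|g\|^2/2$.
\end{proof}

\begin{theorem}\label{thm:criterion}
Under (L), $\|P^n(\theta,\cdot)-\mu\|_{\mathrm{TV}}\to0$ for every $\theta\in\R^d$. Under (L) and (T), $\Gap(P)\ge\gamma$ for some $\gamma>0$ that depends neither on $m_{\max}$ nor on the U-turn rule.
\end{theorem}

\begin{proof}
Assume (L). If $Pf=f$ in $L^2(\mu)$, then $\calD(f)=0$, so $f$ is constant. Suppose that $Pf=-f$ with $\|f\|=1$. Then $f(X_1)=-f(X_0)$ almost surely, so $|f|$ is invariant and hence equal to one. By \eqref{eq:same} and Lemma~\ref{lem:analytic}(b), $\calD(f)=0$. Thus $f$ is constant, a contradiction. The spectral theorem now gives $P^nf\to\mu(f)$ in $L^2$, and by approximation in $L^1$. By reversibility, $\nu P^n\to\mu$ in total variation for every probability measure $\nu\ll\mu$.

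Let $r(\theta)$ be the probability that the root is finally selected. Once replaced, the root is never selected again, so $r(\theta)<1$ by (L). By Lemma~\ref{lem:analytic}(a), the measure $P(\theta,\cdot)-r(\theta)\delta_\theta$ is absolutely continuous. Conditioning on the time of the first move proves convergence from $\theta$.

Now assume (T) as well. Lemmas~\ref{lem:compare} and~\ref{lem:poincare} give $\Var_\mu(f)\le8C\calE(f)$. This bounds the spectrum on centered functions away from $1$, uniformly in $m_{\max}$ and the rule.

Suppose there were no uniform bound away from $-1$. Then there would be unit vectors $f_n$, and kernels depending on $n$, with $\E(f_n(X_0)+f_n(X_1))^2\to0$. Hence $\calE(|f_n|)\to0$, so $|f_n|\to1$ in $L^2$. The signs $g_n$ of $f_n$ therefore satisfy $\|g_n-f_n\|\to0$, and so
\[
\Pr(g_n(X_0)=g_n(X_1))\to0 .
\]
The finite measure $\sigma$ does not depend on $n$, and $|\pi_1-\pi_2|>0$ almost everywhere. Thus \eqref{eq:same} gives $\calD(g_n)\to0$, and so $\Var_\mu(g_n)\to0$. But then the displayed probability tends to one, a contradiction.
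\end{proof}

\begin{corollary}\label{cor:ergodic}
If $\pmi$ is dispersed, then (L) holds, and WALNUTS converges in total variation from every initial point.
\end{corollary}

\begin{proof}
Let $(z,h)$ range over a compact neighborhood. For all large $\ell$, the endpoints $z'$ lie in one compact set. So $k(z,h)$ and $k(\F z',h)$ are at most some $k_0$ independent of $\ell$. Any fixed large $\ell\ge k_0$ satisfies (L).
\end{proof}

The corollary applies to Neal's funnel, whose potential $\omega^2/18+d\omega/2+e^{-\omega}|x|^2/2$ is analytic and bounded below.

\section{Micro Step Selection at High Energy}\label{sec:high}

\subsection{Light-Tailed Targets and Rescaling}

Let $\beta>2$ and $U_R(q)=R^{-\beta}U(Rq)$. From now on we assume the following.
\begin{description}
\item[(A)] As $R\to\infty$, $U_R$ converges in $C^2$ on compact sets to a function $W$ that is positive away from the origin. Moreover, $|D^jU(\theta)|\le C(1+|\theta|)^{\beta-j}$ for $j=3,4$.
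\end{description}
The limit $W$ is homogeneous of degree $\beta$, so $\nabla W(q)\ne0$ for $q\ne0$. Also $U(\theta)\ge c|\theta|^\beta-C$, so the sublevel sets of $U_R$ are bounded uniformly in $R\ge1$. Let $\varphi_t$ be the flow of $H_W$, and let $\Sigma=\{H_W=1\}$. An \emph{arc} is a piece of a trajectory in $\Sigma$ of positive duration.

\begin{definition}\label{def:tails}
A potential satisfying (A) has
\begin{itemize}
\item \emph{radial tails} if $W=c|q|^\beta$ and $U=U_0+G$, where $U_0$ is radial and $G\in C^2$ has bounded Hessian;
\item \emph{nondegenerate polynomial tails} if $W$ is a polynomial, and none of the functions $K_W$ and $H_W\circ\Phi^W_\eps$, $\eps>0$, is constant on any arc.
\end{itemize}
\end{definition}

Radial tails include $(1+|\theta|^2)^{\beta/2}$ plus any quadratic, for all $\beta>2$. For $\beta\ge4$ one may also add the negative log-likelihood of a logistic regression.

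A polynomial $U$ of degree $\beta$ satisfies (A) whenever its leading form $W$ is positive away from the origin. Lemma~\ref{lem:generic} shows that nondegeneracy holds for all such $W$ outside a proper algebraic set. It also holds for every $W=\sum_ic_iq_i^4$ with $c_i>0$, which covers lattice $\phi^4$ models with arbitrary lower order couplings.

For radial tails we take $c=1$, which a dilation of $\theta$ and $h$ achieves. Let $\Sigma'=\Sigma$ in the polynomial case, and $\Sigma'=\{z\in\Sigma:q\wedge p=0\}$ in the radial case. In both cases $\Sigma'$ is compact and invariant under the flow, and $K_W$ is constant on no arc in $\Sigma'$. Indeed, in the radial case,
\[
K_W=\tfrac{\beta(\beta-1)}6|q|^{\beta-2}(1-|q|^\beta)-\tfrac{\beta^2}{24}|q|^{2\beta-2}\quad\text{on }\Sigma' .
\]

To study energies near $R^\beta$, put
\[
\tau=R^{-\beta/2},\qquad N=R^{\beta/2-1},\qquad q=\theta/R,\qquad p=\tau\rho .
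\]
Note that $N\tau=1/R$. In the variables $(q,p)$, a macro step consists of $\ell$ leapfrog steps for $U_R$ of size $\eps=T/\ell$, where $T=Nh$. The count $\ell$ passes exactly when the oscillation of $H_R:=H_{U_R}$ is at most $\delta\tau^2$. States are written in these variables below, and $z_n$ denotes the $n$th leapfrog iterate.

All limits are taken along a sequence $R\to\infty$. After passing to a subsequence, we may assume that
\begin{equation}\label{eq:omega}
2^{-j(R)}N\to\omega\in[1,2]\quad\text{for suitable integers }j(R).
\end{equation}

\subsection{Fine Micro Steps}

A macro step has rescaled duration of order $N$, which may be too long to follow the exact trajectory. The energy error can nevertheless be computed.

\begin{lemma}\label{lem:fine}
Fix $B>0$. Uniformly over $H_R(z_0)\in[3/4,5/4]$, $\eps\le B\tau$ and $n\eps\le BN$,
\[
H_R(z_n)-H_R(z_0)=-\eps^2\bigl(K_W(z_n)-K_W(z_0)+o(1)\bigr).
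\]
Consequently there is $b>0$ such that, for large $R$ and $h\in J$, every $\ell$ with $T/\ell\le b\tau$ passes from $(z_0,h)$. In particular, $k(z_0,h)\le2T/(b\tau)$.
\end{lemma}

\begin{proof}
Stop the trajectory when $H_R$ first leaves $[1/2,2]$. Up to and including that step it stays in a fixed bounded set. Since $\beta>2$, there is $\alpha\in(0,1)$ with $2\alpha\ge4-\beta$. On bounded sets, (A) gives
\[
1+|D^3U_R(q)|+|D^4U_R(q)|\le C(R^{-1}+|q|)^{-2\alpha}\le CR^\alpha|q|^{-\alpha}.
\]
Let $q(t)$ be the piecewise linear interpolation of the positions. Speeds and forces are bounded. Near the origin the speed is also bounded below, because $H_R\ge1/2$. So on a time window of small fixed length, either $|q(t)|$ is bounded below, or one fixed component of the velocity is. In both cases the integral of $|q(t)|^{-\alpha}$ over the window is bounded, since $\alpha<1$.

Summing Lemma~\ref{lem:modified} shows that $H_R+\eps^2K_{U_R}$ changes by at most
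\[
C\eps^3NR^\alpha\le C'\eps^2R^{\alpha-1}=o(\eps^2).
\]
For large $R$ the trajectory is therefore never stopped. Finally, $K_{U_R}\to K_W$ uniformly on bounded sets.
\end{proof}

\subsection{Coarse Micro Steps}

We next exclude that a much coarser step passes by accident.

\begin{lemma}\label{lem:coarse}
There are constants $0<\eps_0<\eps_1$ and $A>b$ with the following property. Let
\[
\G=\bigl\{(z,t)\in\Sigma'\times(0,\infty):\ H_W(\Phi^W_\eps z)\ne1\text{ for all }\eps\in2^{\Z}t\cap[\eps_0,\eps_1]\bigr\}.
\]
Suppose that $(q_R,p_R)\to z=(q,p)\in\Sigma'$ and $h_R\to h\in J$, with $(z,\omega h)\in\G$. Suppose also that $q\ne0$ or that $Rq_R$ is bounded. Then, for large $R$, every power of two $\ell$ with $\eps=Nh_R/\ell>A\tau$ fails from $((q_R,p_R),h_R)$.
\end{lemma}

\begin{proof}
\emph{Small steps.} For each $z\in\Sigma'$ choose $0<t_1<t_2<1$ such that the position of $\varphi_tz$ avoids the origin on $[t_1,t_2]$ and $K_W(\varphi_{t_1}z)\ne K_W(\varphi_{t_2}z)$. For large $R$ and small $\eps$, leapfrog trajectories started near $z$ stay close to $\varphi_tz$ on $[0,1]$, by Gronwall's inequality. The third and fourth derivatives of $U_R$ are uniformly bounded near the chosen arc. Summing Lemma~\ref{lem:modified} along it gives an energy oscillation of at least $c\eps^2$. By compactness of $\Sigma'$, this holds for all $\eps\le\eps_0$, with $c$ and $\eps_0$ independent of $z$. Choose $A>b$ with $cA^2>\delta$. Then every $\eps\in(A\tau,\eps_0]$ fails.

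\emph{Large steps with $\ell\ge2$.} If $\ell$ passes, then $z_0,z_1,z_2$ lie within $o(1)$ of $\Sigma$. The identities
\[
p_1=\frac{q_2-q_0}{2\eps},\qquad\nabla U_R(q_1)=-\frac{q_2-2q_1+q_0}{\eps^2}
\]
make both quantities small when $\eps$ is large. But $|p|+|\nabla W(q)|$ is bounded below on $\Sigma$. So every $\eps\ge\eps_1$ fails, for a suitable $\eps_1$.

\emph{The case $\ell=1$.} Here $\eps=T\to\infty$, and passing would require $T(p_R-\frac T2\nabla U_R(q_R))$ to be bounded. If $q\ne0$, this is impossible because $\nabla W(q)\ne0$. If $Rq_R$ is bounded, it is impossible because $T\nabla U_R(q_R)=O(NR^{1-\beta})\to0$ while $|p_R|\to\sqrt2$.

\emph{Intermediate steps.} Suppose that some $\eps\in[\eps_0,\eps_1]$ passes for infinitely many $R$. By \eqref{eq:omega}, a subsequence of these steps converges to some $\eps_*\in2^\Z\omega h\cap[\eps_0,\eps_1]$. Taking limits in the first leapfrog step gives $H_W(\Phi^W_{\eps_*}z)=1$. This contradicts $(z,\omega h)\in\G$.
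\end{proof}

The set $\G$ is open in $\Sigma'\times(0,\infty)$. By extracting subsequences, the conclusion of the lemma is uniform over $h$ in any compact set on which its hypotheses hold. It is likewise uniform over pairs within $o(1)$ of a compact subset of $\{(z,h):q\ne0,\ (z,\omega h)\in\G\}$.

\begin{lemma}\label{lem:countable}
Let $z=(q,p)\in\Sigma'$. In the radial case assume that $q=0$ or $p=0$. Then $(z,t)\in\G$ for all but countably many $t$.
\end{lemma}

\begin{proof}
It suffices to show that $H_W(\Phi_\eps^Wz)=1$ for only countably many $\eps$. In the polynomial case the left side is an unbounded polynomial in $\eps$. In the radial case it equals
\begin{align*}
&1+(1-\tfrac\beta2)x^\beta+\tfrac{\beta^2}{16}x^{2\beta},&x&=\sqrt2\,\eps,&&\text{if }q=0,\\
&|x|^\beta+\tfrac\beta4(1-x)\bigl(1+\operatorname{sgn}(x)|x|^{\beta-1}\bigr)^2,&x&=1-\beta\eps^2/2,&&\text{if }p=0 .
\end{align*}
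The first expression is analytic and unbounded on $x>0$. The second is analytic and unbounded on each of $x>0$ and $x<0$.
\end{proof}

\subsection{Phase of the Radial Oscillation}

For radial tails we can follow $|q|^2$ through an entire macro step, even if we cannot follow the direction of $q$. Let $y(z)=(s,v)=(|q|^2,2q\cdot p)$ and $L=q\wedge p$. Write $R^{-\beta}U_0(Rq)=g_R(|q|^2)$, and put $E=|p|^2/2+g_R(s)$. Along the flow of the Hamiltonian $E$,
\begin{equation}\label{eq:radial}
\dot s=v,\qquad\dot v=4E-4\bigl(g_R(s)+sg_R'(s)\bigr).
\end{equation}
At every point of phase space,
\begin{equation}\label{eq:integral}
v^2-8s(E-g_R(s))=-4|L|^2 .
\end{equation}

The rescaled perturbation $R^{-\beta}G(R\,\cdot)$ is $O(N^{-2})$ in $C^2$ on bounded sets. Hence, by (A), $g_R\to s^{\beta/2}$ in $C^1$ on bounded subsets of $[0,\infty)$, and $g_R+sg_R'$ is uniformly Lipschitz there.

For large $R$, the set $\Gamma_R=\{s\ge0,\ v^2=8s(1-g_R(s))\}$ is a simple closed curve. It is traced by a solution $y_R(t)$ of \eqref{eq:radial} with $E=1$, whose least period $\Pi_R$ converges as $R\to\infty$. The gradient of $v^2-8s(1-s^{\beta/2})$ does not vanish on the limiting curve. Therefore, uniformly in large $R$ and in bounded $y$ with $s\ge0$,
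\begin{equation}\label{eq:curve}
\begin{aligned}
\operatorname{dist}(y,\Gamma_R)&\le C\,|v^2-8s(1-g_R(s))|,\\
\operatorname{dist}(t-t',\Pi_R\Z)&\le C\,|y_R(t)-y_R(t')| .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:phase}
Assume radial tails, and consider a macro step with $h\in J$ and $\eps=T/\ell\le A\tau$. Let $\kappa>0$ be the oscillation of $K_W$ on $\Sigma'$. The following hold uniformly in $h$ and $\ell$.

(a) If $z_0$ is within $o(1)$ of $\Sigma'$, then so are $z_1,\dots,z_\ell$, and the oscillation of $H_R$ along them is $\eps^2(\kappa+o(1))$.

(b) If $H_R(z_0)=1+O(\tau^2)$ and $L(z_0)=O(\tau)$, then there is a phase $\phi$, depending only on $z_0$ and $R$, such that
\[
y(z_n)=y_R(\phi+n\eps)+o(1),\qquad0\le n\le\ell .
\]
If $U=|\theta|^\beta$ with $\beta$ even, the error is $o(\tau)$.
\end{lemma}

\begin{proof}
(a) The position update conserves $L$, and so does the radial part of the force. Each step thus changes $L$ by $O(\eps N^{-2})$, and the macro step changes it by $O(1/N)$. With Lemma~\ref{lem:fine}, this keeps the iterates within $o(1)$ of $\Sigma'$. All trajectories in $\Sigma'$ are periodic and agree up to orthogonal maps and time shifts. The iterates follow one of them to within $o(1)$ during the first period. So $K_W$ has oscillation $\kappa+o(1)$ along the iterates, and Lemma~\ref{lem:fine} gives the claim.

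(b) Let $\xi$ bound $|E-1|+|L|^2$ along the iterates. Let $\zeta$ bound the error, over times at most one, between the leapfrog trajectory and the flow of $E$ started at the same iterate. Since $\tau\le1/N$, the preceding estimates and Gronwall's inequality allow
\[
\xi=O(N^{-2}),\qquad\zeta=O(\tau+N^{-2}).
\]
If $U=|\theta|^\beta$ with $\beta$ even, then $E=H_R$, $L$ is conserved, and leapfrog has order two. In that case we may take $\xi,\zeta=O(\tau^2)$.

By \eqref{eq:integral} and \eqref{eq:curve}, the point $y_R(\phi_n)$ of $\Gamma_R$ nearest to $y(z_n)$ is within $O(\xi)$ of it. For $0\le j\eps\le1$, Gronwall's inequality for \eqref{eq:radial} gives
\[
y(z_{n+j})=y_R(\phi_n+j\eps)+O(\xi+\zeta).
\]
By \eqref{eq:curve}, $\phi_{n+j}=\phi_n+j\eps+O(\xi+\zeta)$ modulo $\Pi_R$. Summing over $O(N)$ windows gives the claim with $\phi=\phi_0$ and error $O(N(\xi+\zeta))$. This error is $O(1/N+1/R)$ in general, and $O(\tau/R)$ in the special case.
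\end{proof}

\section{Spectral Gap of WALNUTS}\label{sec:gap}

To prove (T), it suffices to show that every sequence of states with $|\theta|\to\infty$ and $|\rho|\le1$ has a subsequence along which $\bar a$ is bounded below. Given such a sequence, set $R=H(\theta,\rho)^{1/\beta}$. Pass to a subsequence on which \eqref{eq:omega} holds and the rescaled states $z_0$ converge. The limit $z_\infty\in\Sigma'$ has $p=0$ and $q\ne0$. Since $|\theta|=O(R)$ and $|\rho'|=R^{\beta/2}|p'|$, the condition $|\rho'|\ge|\theta|$ holds for large $R$ whenever $|p'|$ is bounded below.

\subsection{Polynomial Tails}

Changing $h$ at fixed $\ell$ changes the whole numerical trajectory, possibly chaotically. We instead hold $\eps$ fixed and vary $\ell$, which moves the endpoint along a single trajectory. A dispersed law gives each of these endpoints enough probability.

\begin{lemma}\label{lem:polyT}
If $U$ has nondegenerate polynomial tails and $\pmi$ is dispersed, then (T) holds.
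\end{lemma}

\begin{proof}
By Lemma~\ref{lem:countable} and openness, there is a compact interval $I\subset J$ of positive length such that $(z_\infty,\omega h)\in\G$ for all $h\in I$.

Call $(z,h)\in\Sigma\times I$ \emph{good} if $q\ne0$, $p\ne0$ and $(\F z,\omega h)\in\G$. This is an open condition. For any $(z,h)$, the times $t$ at which $(\varphi_tz,h)$ is not good form a finite union of closed nowhere dense sets. This follows from nondegeneracy and the fact that $\F$ maps arcs to arcs. By compactness of $\Sigma\times I$, there are $\eta>0$ and a compact set $\calC$ of good pairs with the following property: for every $(z,h)\in\Sigma\times I$, we have $(\varphi_tz,h)\in\calC$ for all $t$ in some subinterval of $(0,1)$ of length $\eta$.

Fix $\eps\in[b\tau/4,b\tau/2]$, and consider the leapfrog iterates $z_\ell$ from $z_0$. For $\ell\eps\le Nh_2$ they stay within $o(1)$ of $\Sigma$, by Lemma~\ref{lem:fine}. On each time window of length one they therefore follow some exact trajectory in $\Sigma$ to within $o(1)$, while $h=\ell\eps/N$ changes by $O(1/N)$. The interval $NI$ contains order $N$ disjoint windows. Hence there is a set $S_\eps$ of at least $cN/\eps$ integers $\ell$ for which $h=\ell\eps/N\in I$ and $(z_\ell,h)$ is within $o(1)$ of $\calC$. These estimates are uniform in $\eps$.

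Let $\ell\in S_\eps$ and $T=\ell\eps$. By Lemmas~\ref{lem:fine} and~\ref{lem:coarse}, both $k=k(z_0,h)$ and $k=k(\F z_\ell,h)$ satisfy
\[
\frac T{A\tau}\le k\le\frac{2T}{b\tau}\le\ell\le\frac{4T}{b\tau}\le\frac{4A}b\,k .
\]
Moreover $\ell$ passes, so the unscaled energy changes by at most $\delta$. Since $\pmi$ is dispersed, $a(z_0,h,\ell)\ge c/\ell$. The momentum of $z_\ell$ is bounded below because $\calC$ is compact. For each $\ell$, substitute $h=\ell\eps/N$ in the definition of $\bar a$. This gives
\[
\bar a\ \ge\ c\int_{b\tau/4}^{b\tau/2}\sum_{\ell\in S_\eps}\frac1\ell\cdot\frac\ell N\,d\eps\ \ge\ c'\int_{b\tau/4}^{b\tau/2}\frac{d\eps}\eps\ =\ c'\log2 .\qedhere
\]
\end{proof}

\subsection{Radial Tails}

For an anchored law we show that the forward and backward selections agree exactly.

\begin{lemma}\label{lem:radialT}
If $U$ has radial tails and $\pmi$ is anchored, then (L) and (T) hold.
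\end{lemma}

\begin{proof}
We treat two kinds of sequences together. The first is the kind described above for (T). In the second, $\theta$ is fixed, $\theta\wedge\rho=0$ and $|\rho|\to\infty$. We again set $R=H^{1/\beta}$ and pass to a subsequence; the limit $z_\infty\in\Sigma'$ now has $q=0$. Lemma~\ref{lem:phase} applies to both kinds. We may also assume that $2^{-j'(R)}N/\tau\to\omega'\in[1,2]$ for suitable integers $j'(R)$.

By Lemma~\ref{lem:countable}, all but countably many $h$ satisfy
\[
(z_\infty,\omega h)\in\G,\qquad((e,0),\omega h)\in\G,\qquad\kappa\,(2^j\omega'h)^2\ne\delta\ \text{ for all }j\in\Z,
\]
where $e$ is a unit vector. These conditions are open, and $\G$ is invariant under orthogonal maps. Hence there are a compact interval $I\subset(h_1,h_2)$ of positive length and $\eta\in(0,1/2)$ such that they hold for all $h\in I$, also with $(e,0)$ replaced by any point of
\[
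\calC=\{z\in\Sigma':\ \eta\le|p|\le2\eta\}.
\]
Note that $\F\calC=\calC$, and that $\calC=\{z\in\Sigma':s_1\le|q|^2\le s_2\}$ for some $0<s_1<s_2<1$.

Let $I_R$ be the set of $h\in I$ for which the first component of $y_R(\phi+Nh)$ lies in $[s_1,s_2]$. That component spends a fraction of each period in $[s_1,s_2]$ which is bounded below, and $N\to\infty$. So the measure of $I_R$ is bounded below.

Let $h\in I_R$. By Lemma~\ref{lem:coarse}, every power of two with $\eps>A\tau$ fails from $z_0$. For the remaining powers of two, $\kappa\eps^2/\tau^2$ stays away from $\delta$ by the choice of $I$. By Lemma~\ref{lem:phase}(a), such a count passes if and only if $\kappa\eps^2<\delta\tau^2$, and it then passes with strict inequality.

Take $\ell=k(z_0,h)$. By Lemma~\ref{lem:phase}, $z_\ell$ and $\F z_\ell$ are within $o(1)$ of $\calC$. Lemmas~\ref{lem:coarse} and~\ref{lem:phase}(a) therefore apply to $\F z_\ell$, and show that exactly the same powers of two pass from it. Consequently
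\[
k(\F z_\ell,h)=k(z_0,h)=\ell,\qquad a(z_0,h,\ell)\ge e^{-\delta}\inf_k\pmi(k\mid k).
\]
For sequences of the first kind, integrating over $I_R$ proves (T). For the second kind, fix one large $R$ and one $h\in I_R$. The finitely many energy tests that determine the two values of $k$ are all strict. They persist in a neighborhood of $((\theta,\rho),h)$, which proves (L).
\end{proof}

Corollary~\ref{cor:ergodic} and Lemmas~\ref{lem:polyT} and~\ref{lem:radialT} supply the hypotheses of Theorem~\ref{thm:criterion}. This proves our main result.

\begin{theorem}\label{thm:gap}
Let $d\ge1$, $\delta>0$ and $\beta>2$, and let the macro step be jittered. Let $U$ be real-analytic and satisfy (A). Assume one of the following.
\begin{enumerate}
\item[(i)] $U$ has radial tails and $\pmi$ is anchored. This includes WALNUTS--D and WALNUTS--R2P.
\item[(ii)] $U$ has nondegenerate polynomial tails and $\pmi$ is dispersed.
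\end{enumerate}
Then there is $\gamma>0$, independent of $m_{\max}$ and of the U-turn rule, such that the $\mu$-reversible WALNUTS kernel satisfies
\[
\|P^nf-\mu(f)\|\le(1-\gamma)^n\|f-\mu(f)\|\qquad\text{for all }f\in L^2(\mu),\ n\ge1 .
\]
The chain is geometrically ergodic, and it converges in total variation from every initial point.
\end{theorem}

\begin{remark}
For WALNUTS--D with bounded macro steps, the cost of a stationary transition has finite moments of all orders. Indeed, Lemma~\ref{lem:fine} gives $k\le C(1+|H|)^{1-1/\beta}$, and each macro step changes $H$ by at most $\delta$.
\end{remark}

\subsection{Resonance without Jitter}\label{sec:resonance}

The oscillation frequency grows without bound with the energy, so any fixed macro step resonates at arbitrarily high energies. The lemmas of Section~\ref{sec:high} do not involve $\lambda$, and we now use them with $J=\{h\}$.

\begin{theorem}\label{thm:nogap}
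Let $U=|\theta|^\beta$ on $\R^d$ with $\beta\in\{4,6,\dots\}$, and let the macro step be a constant $h>0$. Suppose that $\pmi(\ell\mid k)=0$ for $\ell<k$, as is the case for D and R2P. Then $\Gap(P)=0$ for every $\delta>0$ and every $m_{\max}$. In particular, the chain is not geometrically ergodic.
\end{theorem}

\begin{proof}
Here $U_R=W$, so $\Pi_R=\Pi$ does not depend on $R$. Let $e$ be a unit vector. By Lemma~\ref{lem:countable}, the set of $t$ with $((e,0),t)\in\G$ is open and nonempty. It therefore contains a dyadic rational multiple $t_0$ of $\Pi$. Let $R\to\infty$ along the sequence defined by $Nh=2^nt_0$. Then eventually $T=Nh\in\Pi\Z$.

Fix $B\ge1$, and consider a macro step from a state with $|U(\theta)-R^\beta|\le B$ and $|\rho|\le B$. In rescaled variables, $H_R=1+O(\tau^2)$ and $p=O(\tau)$. Lemma~\ref{lem:coarse} and $\ell\ge k$ give $\eps\le A\tau$. Since $T\in\Pi\Z$, Lemma~\ref{lem:phase}(b) gives $y(z')=y(z)+o(\tau)$. The angular momentum $L$ is conserved, and
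\[
|p|^2=\frac{(q\cdot p)^2+|L|^2}{|q|^2}.
\]
Hence $|p'|^2=|p|^2+o(\tau^2)$. Both endpoints approach $\{|q|=1,\ p=0\}$, where $K_W$ is constant. So Lemma~\ref{lem:fine} gives $H_R(z')=H_R(z)+o(\tau^2)$. In the original variables, uniformly over such states and over $\ell\ge k$,
\[
|\rho'|^2-|\rho|^2\to0,\qquad U(\theta')-U(\theta)\to0 .
\]
The same holds for backward steps. Apply this with $B+1$ in place of $B$ to the fewer than $2^{m_{\max}}$ macro steps of an orbit. It follows that $U$ varies by $o(1)$ along any orbit rooted at such a state.

Let $S_R=\{0\le U-R^\beta\le1\}$ and $f_R=F(U-R^\beta)$, where $F(t)=\max(0,\min(t,1-t))$. By reversibility,
\[
\calE(f_R)\le\E\bigl[(f_R(X_0)-f_R(X_1))^2;\ X_0\in S_R\bigr]\le\mu(S_R)\bigl(o(1)+\Pr(|\rho|>B)\bigr).
\]
Under $\mu$, the variable $U$ has density proportional to $u^{d/\beta-1}e^{-u}$. Thus $\Var_\mu(f_R)\ge c\,\mu(S_R)$ for large $R$. Letting $R\to\infty$ and then $B\to\infty$ gives $\calE(f_R)/\Var_\mu(f_R)\to0$.
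\end{proof}

\section{Conclusion \& Outlook}\label{sec:outlook}

On the target $e^{-|\theta|^4}$, neither NUTS nor WALNUTS with a fixed macro step is geometrically ergodic, while jittered WALNUTS is. The jitter used in \cite{BCKL} to avoid looping thus also determines the behavior of the chain in the tails. Several questions remain open.

\begin{itemize}
\item \textbf{Explicit constants.} Our proofs use compactness, and do not give the dependence of $\gamma$ on the dimension or on $\delta$.
\item \textbf{Other targets.} For the unmodified laws D and R2P we treat only radial tails. For funnels we prove convergence with a dispersed law, but no rate.
\item \textbf{Other error measures.} We analyze the energy oscillation criterion used in the main theorem of \cite{BCKL}, with no cap on the number of halvings. The endpoint criterion and the measures of \cite{TKB} would need their own versions of Lemma~\ref{lem:coarse}.
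\end{itemize}

\appendix
\section{Nondegenerate Leading Forms}\label{app:forms}

We use two standard facts from algebraic geometry \cite{Mu}. An infinite algebraic subset of $\mathbb C^n$ is unbounded. The projection of a Zariski closed subset of $\mathbb C^m\times\mathbb P^n$ to $\mathbb C^m$ is Zariski closed.

\begin{lemma}\label{lem:generic}
Let $\beta\ge4$ be even. There is a proper algebraic subset $\mathcal V$ of the real forms of degree $\beta$ such that every positive form $W\notin\mathcal V$ is nondegenerate in the sense of Definition~\ref{def:tails}. For $\beta=4$, no form $\sum_ic_iq_i^4$ with all $c_i>0$ belongs to $\mathcal V$.
\end{lemma}

\begin{proof}
\emph{The exceptional set.} Give $q$ weight $1$ and $p$ weight $\beta/2$. The derivative along the flow, $X=p\cdot\nabla_q-\nabla W\cdot\nabla_p$, raises weights by $\beta/2-1$. The polynomial $K_W$ is weighted homogeneous. The part of $H_W\circ\Phi_\eps^W$ of highest weight is a positive multiple of
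\[
Q(q)=\sum_i\bigl((\partial_iW)(\nabla W(q))\bigr)^2 .
\]
Let $\mathcal V$ consist of the forms for which at least one of the two systems
\[
X^jK_W=0\ \ (j\ge1),\qquad\qquad X^jQ=0\ \ (j\ge1)
\]
has a nonzero solution in $\mathbb C^{2d}$. The substitution $p_i=r_i^{\beta/2}$ makes these equations homogeneous, so $\mathcal V$ is algebraic.

If $K_W$ is constant on an arc, the first system has a nonzero solution. If $H_W\circ\Phi^W_\eps$ is constant on an arc, the complex algebraic set $\{X^j(H_W\circ\Phi_\eps^W)=0,\ j\ge1\}$ is infinite and hence unbounded. Take an unbounded sequence in it, move it to the unit sphere by weighted dilations, and pass to a limit. Only the parts of highest weight survive, so the limit solves the second system. Thus positive forms outside $\mathcal V$ are nondegenerate.

\emph{Diagonal forms.} Let $W=\sum_ic_iq_i^\beta$ with $c_i>0$, and suppose that $W\in\mathcal V$. Then $K_W$ or $Q$ is constant along a nonzero trajectory defined for complex times near $0$. Put $q_i=b_ix_i$ with $b_i=c_i^{-1/(\beta-2)}$. Then
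\[
\ddot x_i=-\beta x_i^{\beta-1},\qquad\dot x_i^2=2e_i-2x_i^\beta
\]
for some $e_i\in\mathbb C$. After eliminating $\dot x_i^2$, the constant function takes the form $\sum_ib_i^2P_i(x_i)$. The polynomials $P_i$ have a common leading term of positive even degree.

No nonconstant $x_i$ is entire. Otherwise it would take an arbitrarily large value, and its local inverse $t=\int(2e_i-2x^\beta)^{-1/2}dx$ could be continued along the ray from that value to infinity. The integral converges, so $x_i$ would be unbounded near a finite time.

Consider the largest disc about $0$ on which all the $x_i$ are holomorphic, and let $t$ tend radially to a singular point $t_*$ on its boundary. A coordinate that stays bounded along some sequence extends holomorphically to $t_*$, by local existence for the differential equation. Every other coordinate tends to infinity, and there is at least one such coordinate.

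For such a coordinate, put $n=\beta/2-1$ and $u=x_i^{-n}$. Then $u\to0$ and $\dot u^2=-2n^2(1-e_ix_i^{-\beta})\to-2n^2$. Therefore
\[
x_i^{\beta-2}\sim-\frac1{2n^2(t-t_*)^2}.
\]
In particular, all divergent coordinates have asymptotically equal moduli. If $b_i^2>\sum_{j>i}b_j^2$ for every $i$, then the first divergent coordinate dominates, and $\sum_ib_i^2P_i(x_i)$ is unbounded. This is a contradiction, so $\mathcal V$ is proper.

If $\beta=4$, the squares of the divergent coordinates are themselves asymptotically equal. Their leading terms then cannot cancel, and the contradiction holds for all positive $c_i$.
\end{proof}

\end{document}
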